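\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title{Nearly-Linear Time Private Mixture Selection\\ with the Computationally Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A main use of hypothesis selection is to learn mixtures. Given $n$ candidate distributions, one seeks a distribution that describes the data almost as well as the best mixture of $k$ candidates, whose total variation error we call $\OPT$. Selecting from a cover of all such mixtures gives error $3\,\OPT+\sigma$ from about $k\log n$ samples, even under differential privacy. The cover is exponentially large in $k$, so even a linear-time selection algorithm takes exponential time.

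We determine what efficient algorithms can achieve at this sample size. For arbitrary candidates and any constant $\sigma$, we give a pure differentially private algorithm with error $\sqrt{6\,\OPT}+\sigma$ that uses $s=\tilde O(k\log n/\epsilon)$ samples and $\tilde O(ns)$ time. We then show that the square root is necessary. Under a standard assumption on planted constraint satisfaction problems, every polynomial-time learner with $k^{2-\Omega(1)}$ samples has error $\Omega(\sqrt{\OPT})$, even if it is non-private and improper, and no polynomial sample size allows a constant approximation factor. For statistical query algorithms and for local privacy we prove an unconditional analogue: error $O(\sqrt{\OPT})$ has cost nearly linear in $n$, and error $o(\sqrt{\OPT})$ has cost $\Omega(n^2)$.
\end{abstract}

\section{Introduction}

In \emph{hypothesis selection}, a learner receives samples from an unknown distribution $P$ and must find a member of a given finite class that is nearly closest to $P$. Algorithms for this task are judged on three criteria: \emph{\textbf{i)} sample complexity, \textbf{ii)} running time, and \textbf{iii)} approximation factor.} For an explicitly listed class, the three are now known to be compatible. Without privacy, the optimal factor $3$ is attained with logarithmically many samples in nearly-linear time \cite{ABS24,AACS26,Zou26,AAC26}. Aliakbarpour, Shi, Stevens and Wang \cite{ASSW25} attained the same factor in nearly-linear time under differential privacy (DP), with polylogarithmically many samples.

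Much of the motivation for this work comes from the \emph{cover method}, which learns an infinite class by running selection on a finite cover of it. The standard example, and the one that \cite{ASSW25} uses to explain why the approximation factor matters, is a mixture of $k$ components. If each component has $n$ candidates, the cover has $(n/\sigma)^{O(k)}$ elements. Passing from quadratic to linear time selection halves the exponent of the running time, which remains exponential in $k$. This suggests the following question: \emph{can one privately compete with all mixtures of $k$ candidates in time nearly linear in $n$, with the sample size of the cover method, and what does this cost in accuracy?}

We answer both parts. The running time and the sample size can be achieved together, up to the dependence on the additive error. The cost is that $\OPT$ becomes $\Theta(\sqrt{\OPT})$. This loss is computational, and it occurs with or without privacy.

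\paragraph{Applications:} Our algorithm needs a cover of a single component only. For example, the Gaussians in $\mathbb R^d$ with mean of norm at most $B$ and covariance between $I$ and $BI$ have a $\sigma^2$-cover of size $(Bd/\sigma)^{O(d^2)}$ \cite{BKSW19}. For constant $\epsilon$ and confidence, we obtain a pure DP learner for mixtures of $k$ such Gaussians with error $\sqrt{6\,\OPT}+O(\sigma)$. It uses $\tilde O(kd^2\log(Bd/\sigma)/\sigma^4)$ samples and $\tilde O(k)\cdot(Bd/\sigma)^{O(d^2)}$ time, and needs no separation between the components. The cover method takes time $(Bd/\sigma)^{O(kd^2)}$.

\subsection{Problem setup}

Let $H_1,\dots,H_n$ be public distributions on a domain $\mathcal X$, with $n\ge3$, and let $1\le k\le n$. A \emph{$k$-mixture} is a convex combination of at most $k$ of them. For an unknown distribution $P$, put
\[
\OPT=\min\{\tv{P-M}: M\text{ is a $k$-mixture}\}.
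\]
In \emph{mixture selection}, the learner draws $s$ i.i.d.\ samples from $P$ and outputs a distribution $\hat H$. Its \emph{error} is $\tv{P-\hat H}$. We identify distributions with their densities with respect to a common measure. As in \cite{AACS26,AAC26}, evaluating $H_i(x)$ takes unit time, and so does real arithmetic. This access is stronger than the density comparisons used in \cite{ASSW25}. We assume nothing about $\mathcal X$, $P$, or the ratios $H_i/H_j$.

\subsection{Our results}

\begin{theorem}[Informal version of Theorem~\ref{thm:alg}]\label{thm:i1}
For all $\epsilon,\beta,\sigma\in(0,1)$, there is an $\epsilon$-DP algorithm that uses $s=\tilde O\big(k\log(n/\beta)/(\sigma^4\epsilon)\big)$ samples and $\tilde O(ns/\sigma^2)$ time. With probability $1-\beta$, it outputs a mixture of the hypotheses with error at most $\sqrt{6\,\OPT}+\sigma$.
\end{theorem}

Here $\tilde O$ hides factors polylogarithmic in $k$, $1/\sigma$ and $\log n$. For small constant $\sigma$, the usual packing argument applied to point masses shows that $\Omega(k\log(n/k)/\epsilon)$ samples are needed. Our second result shows that the error is optimal up to a constant, even if much more time and many more samples are allowed.

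\begin{theorem}[Informal version of Theorem~\ref{thm:hard}]\label{thm:i2}
Assume that noisy planted constraint satisfaction problems (CSPs) are hard below the spectral threshold (Assumption~\ref{ass}). For each integer $t\ge1$, every polynomial-time learner with $k^{t+1-\Omega(1)}$ samples has worst-case error $\Omega_t(\OPT^{1-1/(2t)})$. In particular, with $k^{2-\Omega(1)}$ samples the error is $\Omega(\sqrt{\OPT})$.
\end{theorem}

This holds with $n<2k$, at every sufficiently small constant level of $\OPT$. The learner may be non-private, may read the hypotheses in full, and may output any distribution. Letting $t$ grow shows that no learner that runs in time $f(\sigma)\cdot\mathrm{poly}(n)$ achieves error $\alpha\cdot\OPT+\sigma$, for any constant $\alpha$ and any function $f$. So for mixtures the three criteria above are incompatible. Table~\ref{tbl} summarizes the comparison.

Our third result needs no assumption. It concerns learners that access $P$ only by estimating expectations, as methods based on Scheff\'e sets do, and learners in the local model of privacy.

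\begin{theorem}[Informal version of Theorem~\ref{thm:sq}]\label{thm:i3}
For constant $k$ and $\sigma$, error $\sqrt{6\,\OPT}+\sigma$ is achievable with $n^{1+o(1)}$ statistical queries of tolerance $n^{-o(1)}$, or with $n^{1+o(1)}/\epsilon^2$ locally private users. For every constant $\eta$, there is a constant $k$ for which error $\sqrt\eta/20$ under the promise $\OPT\le\eta$ requires $n^{2-o(1)}$ such queries, or $\Omega(n^2/\epsilon^2)$ users.
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Mixture selection at constant confidence. The cover has size $C=(n/\sigma)^{O(k)}$. The three algorithms are $\epsilon$-DP. The lower bound is conditional and holds without privacy.}
\label{tbl}
\begin{tabular}{lccc}
\toprule
\textbf{Result}&\textbf{Error}&\textbf{Samples $(s)$}&\textbf{Time}\\
\midrule
Cover and \cite{AAK21}&$3\,\OPT+\sigma$&$\tilde O\big(\frac{k\log n}{\sigma^2}+\frac{k\log n}{\sigma\epsilon}\big)$&$O(C^2s)$\\[2pt]
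Cover and \cite{ASSW25}&$3\,\OPT+\sigma$&$\tilde O\big(\frac{k^3\log^3n}{\sigma^2\epsilon}\big)$&$Cs\,\mathrm{polylog}(C)/\sigma$\\[2pt]
Theorem~\ref{thm:i1}&$\sqrt{6\,\OPT}+\sigma$&$\tilde O\big(\frac{k\log n}{\sigma^4\epsilon}\big)$&$\tilde O(ns/\sigma^2)$\\[2pt]
Theorem~\ref{thm:i2}&$\Omega(\sqrt{\OPT})$&$k^{2-\Omega(1)}$&any polynomial\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Open directions:} Three questions remain. \emph{\textbf{i)}} Can the factor $\sigma^{-4}$ in our sample complexity be reduced to the $\sigma^{-2}$ of the cover method in polynomial time? \emph{\textbf{ii)}} Theorem~\ref{thm:i2} is tight for $t=1$. Does any larger polynomial sample size allow error $o(\sqrt{\OPT})$? \emph{\textbf{iii)}} Can Theorem~\ref{thm:i2} be based on the hardness of noisy $3$-XOR alone?

\subsection{Related work}

Private hypothesis selection and its use with covers were introduced by Bun, Kamath, Steinke and Wu \cite{BKSW19}, and the factor $3$ was obtained in \cite{AAK21}. Improper non-private learners can achieve the factor $2$ \cite{BKM19}, now in nearly-linear time \cite{KST26,AAC26}. All of these algorithms take time at least linear in the size of the class. The mixture outputs studied in \cite{AACS26,AAC26} compete with the best single hypothesis, whereas we compete with the best mixture.

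Greedy likelihood maximization for mixtures goes back to Li and Barron \cite{LB99}. Their bounds, and the sparse aggregation bounds of \cite{BTWB10,DS18}, involve bounds on densities or density ratios, or conditions on the Gram matrix of the dictionary. Compton et al.\ \cite{CLMQZ26} study Kullback--Leibler rates for mixtures of arbitrary densities. Efficient agnostic algorithms for structured classes are given in \cite{CL26} and, under local privacy, in \cite{AAS26}. We know of no earlier polynomial-time private algorithm for arbitrary dictionaries with $\tilde O(k\log n)$ samples.

Our algorithm keeps the outline of \cite{ASSW25}: it privately collects hypotheses that improve a running approximation. The test we use for this, and its privacy analysis through subsampling, are due to Ghazi et al.\ \cite{GKKMS24}, who build on \cite{GLMRT10,KMS21}. That first-order optimality of the likelihood over a convex model implies robustness in Hellinger distance is known from the theory of $\rho$-estimators \cite{BB18}.

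Daniely, Linial and Shalev-Shwartz \cite{DLS13} used random CSPs to bound the sample size of efficient improper learners of halfspaces. Hiding a signal by matching moments is a standard tool in robust statistics \cite{DKS17}, and the rates $\eta^{1-1/(2t)}$ are familiar from robust mean estimation; see \cite{HL19} for computational barriers there. Our reduction also uses moment matching for Poisson mixtures \cite{VV11,WY16}.

\section{Preliminaries}

\subsection{Notation and basic concepts}

\paragraph{Differential privacy:} An algorithm is \emph{$\epsilon$-DP} if replacing one sample changes the probability of each set of outputs by a factor of at most $e^\epsilon$ \cite{DMNS06}. In the sequentially interactive \emph{local model}, each user holds one sample and sends one message. The message is an $\epsilon$-DP function of the sample, and this function may depend on earlier messages.

\paragraph{Statistical queries:} A \emph{statistical query} of tolerance $\tau$ specifies $\phi:\mathcal X\to[-1,1]$ and receives $\E_P\phi$ up to an adversarial error of at most $\tau$ \cite{Kea98}.

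\paragraph{Hellinger distance:} A \emph{subdensity} is a function $q\ge0$ with $\int q\le1$. We write $h^2(q)=1-\int\sqrt{Pq}$, so that
\begin{equation}\label{eq:hel}
2h^2(q)=\int(\sqrt P-\sqrt q)^2+\Big(1-\int q\Big).
\end{equation}
For a distribution $Q$, this is the squared Hellinger distance to $P$, and $h^2(Q)\le\tv{P-Q}\le\sqrt{2h^2(Q)}$.

\subsection{Background: likelihood ratios and Hellinger distance}

The following lemma bounds $h^2(q)$ through a truncated likelihood ratio. It also shows that a subdensity close to $P$ leaves little room to improve the likelihood.

\begin{lemma}\label{lem:hel}
Let $M$ be a distribution and $q$ a subdensity that is positive wherever $M$ is. Let $\phi=\min(M/q,4)$, with $\phi=0$ where $M=0$. Then:
\begin{enumerate}
\item[(a)] $\E_P\phi\ge1+2h^2(q)-4h^2(M)$.
\item[(b)] $\E_P(\phi-1)^2\le90\,(h^2(q)+h^2(M))$.
\item[(c)] Let $q'$ be a subdensity with the same zeros as $q$, and put $q'/q=1$ at these zeros. If $q'\le e^Lq$ with $L\ge1$, then $\E_P(q'/q)^{1/(2L)}\le1+6h^2(q)$.
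\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $4\sqrt{PM}\le P\phi+2\sqrt{Pq}+M$ pointwise. Where $0<M\le4q$, this is the AM--GM inequality for the four numbers $PM/q,\sqrt{Pq},\sqrt{Pq},M$. Where $M>4q$, it follows from $4\sqrt{PM}\le4P+M$. Now integrate.

(b) Since $0\le\sqrt\phi\le2$, we have $|\phi-1|\le3|\sqrt\phi-1|$ and
\[
\sqrt P\,|\sqrt\phi-1|\le|\sqrt P-\sqrt q|+|\sqrt M-\sqrt q|\le2|\sqrt P-\sqrt q|+|\sqrt P-\sqrt M|.
\]
Use $(2x+y)^2\le5(x^2+y^2)$ and \eqref{eq:hel}.

(c) Let $r=(q'/q)^{1/(2L)}\le2$ and $\Delta=\sqrt P-\sqrt q$. Since $2\Delta\sqrt q\,(r-1)\le2\Delta^2+\frac12q(r-1)^2$,
\[
P(r-1)=(q+2\Delta\sqrt q+\Delta^2)(r-1)\le3\Delta^2+\tfrac12q(r^2-1)\le3\Delta^2+\frac{q'-q}{2L}.
\]
The last step uses the concavity of $x^{1/L}$. Integrate and apply \eqref{eq:hel}.
\end{proof}

\subsection{Background: planted constraint satisfaction}

We use the model of Feldman, Perkins and Vempala \cite{FPV15}. A \emph{clause} of arity $\ell$ on $v$ variables is an ordered tuple of distinct indices $i_1,\dots,i_\ell\in[v]$ with signs $c_1,\dots,c_\ell\in\{\pm1\}$. Its \emph{value} under an assignment $S\in\{\pm1\}^v$ is $(c_1S_{i_1},\dots,c_\ell S_{i_\ell})$. Fix a distribution $\pi$ on $\{\pm1\}^\ell$. A \emph{$\pi$-planted formula} is obtained by drawing $S$ uniformly and then drawing independent clauses with uniform indices and values distributed as $\pi$. A \emph{random formula} has independent uniform clauses. Let $U$ be the uniform distribution on $\{\pm1\}^\ell$. We call $\pi$ \emph{$r$-wise uniform} if all its marginals on $r$ coordinates are uniform.

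\begin{assumption}\label{ass}
Fix $r\ge3$, $\kappa>0$, and an $(r-1)$-wise uniform distribution $\pi\ge U/4$. No randomized polynomial-time algorithm distinguishes $\pi$-planted from random formulas with $\lfloor v^{r/2-\kappa}\rfloor$ clauses with advantage $1/2$ for all large $v$.
\end{assumption}

Spectral algorithms succeed at about $v^{r/2}$ clauses if $\pi$ is not $r$-wise uniform. The threshold $v^{r/2}$ is supported by lower bounds for statistical algorithms \cite{FPV15} and for sum-of-squares refutation \cite{KMOW17}; a related hypothesis appears in \cite{BKS13}. The condition $\pi\ge U/4$ makes a constant fraction of the clauses pure noise, which prevents the use of Gaussian elimination. Only Theorem~\ref{thm:hard} uses the assumption, and the square-root bound needs only $r=4$.

\section{Private Mixture Selection Algorithm}

\subsection{Overview of our algorithm}

We maintain an unnormalized mixture $q$. Borrowing a term from \cite{ABS24,ASSW25}, call $H_i$ \emph{prompting} if adding it to $q$ with a small weight $\lambda$ raises the average log-likelihood by at least $\lambda$. In one pass over the hypotheses, we add each of them for as long as it is prompting. Afterwards no hypothesis is prompting. If the total weight is then close to $1$, these $n$ conditions certify $q$ against all $k$-mixtures at once. Otherwise we normalize, which makes progress, and start another pass.

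\paragraph{Enforcing privacy:} There are at least $k$ additions, and each test needs accuracy below $1/k$. Basic composition would therefore require $k^2$ samples. Instead, we charge each sample only for the increase in its own log-likelihood. These increases telescope.

\paragraph{Bounding the range:} The telescoping sum can still be as large as $\log n$, which would cost a second factor of $\log n$. We first build an \emph{envelope} $R$ of small total weight that dominates each hypothesis on almost all samples, and we truncate the hypotheses at $R$. This takes $O(\log\log n)$ rounds of greedy covering. Each round replaces the current bound on $H_i/R$ by its square root.

\subsection{Algorithm}

With $C_0$ a large absolute constant, set
\begin{gather*}
\gamma=\frac{\sigma^2}{20},\qquad\lambda=\frac\gamma k,\qquad J=\lceil\log_2\ln n\rceil,\qquad L=\ln\Big(1+\frac{9J^2}{\lambda\gamma}\Big),\qquad T=\Big\lceil\frac{1700L\lceil\log_2(1/\gamma)\rceil}{\lambda}\Big\rceil,\\
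G=J+L+\lambda T,\qquad N_0=\lceil n(J+T/k+1)+T\rceil,\qquad m=\frac{C_0GJk}{\gamma^2}\ln\frac{N_0}\beta,\qquad s=\lceil3m/\epsilon\rceil.
\end{gather*}
We keep each of the $s$ samples independently with probability $m/s$, and call the resulting multiset $D$. For a function $f\ge0$ and a threshold $\tau$, the procedure $\textsc{Test}(f,\tau)$ answers Yes with probability
\[
\min\Big\{1,\ 2^{\left(\sum_{x\in D}f(x)-(1+\gamma/2)m\tau\right)/G}\Big\},
\]
and No otherwise. Algorithm~\ref{alg} accesses the data only through this procedure. At points where all hypotheses vanish, we set $a_i/q_w=0$ and $q_w/b=1$.

\begin{algorithm}[ht]
\caption{A private algorithm for mixture selection}\label{alg}
\begin{algorithmic}[1]
\State $R_0\gets\frac1n\sum_iH_i$
\For{$j=1,\dots,J$}\Comment{Stage 1: the envelope}
 \State $A_j\gets\emptyset$; write $V_{j,i}=\{x:H_i(x)>\exp(2^{J-j})R_{j-1}(x)\}$
 \For{$i=1,\dots,n$}
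  \State $f\gets$ the indicator of $V_{j,i}\setminus\bigcup_{i'\in A_j}V_{j,i'}$
  \If{$\textsc{Test}(f,\lambda/(2J))=$ Yes} add $i$ to $A_j$\EndIf
  \If{$|A_j|>2J/\lambda$} \Return $H_1$\EndIf
 \EndFor
 \State $R_j\gets R_{j-1}+\sum_{i\in A_j}H_i$
\EndFor
\State $R\gets eR_J$;\quad $b\gets\gamma R/\!\int\! R$;\quad $a_i\gets\min(H_i,R)$;\quad write $q_w=b+\sum_iw_ia_i$
\State $w\gets0\in\mathbb R^n$
\For{$t=1,2,\dots$}\Comment{Stage 2: pass $t$}
 \For{$i=1,\dots,n$}
  \While{$\textsc{Test}(\ln(1+\lambda a_i/q_w),\lambda)=$ Yes}
   \State $w_i\gets w_i+\lambda$
   \If{this was the $T$-th Yes of Stage 2} go to Line~\ref{line:out}\EndIf
  \EndWhile
 \EndFor
 \State $\theta_t\gets\max(\|w\|_1-1,0)$;\quad $w\gets w/(1+\theta_t)$;\quad $w^t\gets w$\Comment{pass $t$ is complete}
 \If{$\theta_t\le\gamma$} go to Line~\ref{line:out}\EndIf
\EndFor
\State choose a complete pass $t$ with the least $\theta_t$ (if there is none, \Return $H_1$)\label{line:out}
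\State \Return $\hat H=(b+\sum_iw^t_iH_i)/(\gamma+\|w^t\|_1)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} is $\epsilon$-DP, uses $s=\tilde O(k\log(n/\beta)/(\sigma^4\epsilon))$ samples, and runs in time $\tilde O(ns/\sigma^2)$. Its output is an explicit mixture of $R_0$ and $\tilde O(k/\sigma^2)$ hypotheses. Let $M$ minimize $h^2(M)$ among $k$-mixtures. With probability at least $1-\beta$,
\[
h^2(\hat H)\le3h^2(M)+\sigma^2/2,\qquad\text{and hence}\qquad\tv{P-\hat H}\le\sqrt{6\,\OPT}+\sigma.
\]
\end{theorem}

\paragraph{Proof sketch:} Sections~\ref{sec:priv}, \ref{sec:corr} and~\ref{sec:time} treat privacy, correctness and time. They use the following three facts, which hold for every sequence of test answers.

First, if Stage 2 is reached, then $\int R=e(1+\sum_j|A_j|)\le9J^2/\lambda$. Since $a_i\le R$,
\begin{equation}\label{eq:range}
1\le q_w/b\le e^L\max(1,\|w\|_1).
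\end{equation}
Second, a pass that is followed by another adds weight more than $\gamma=k\lambda$. So there are at most $T/k+1$ passes, and at most $N_0$ tests in total. Third, the number of Yes answers is at most $Y=\lfloor T+2J^2/\lambda+1\rfloor=O(GJk/\gamma)$. This also bounds the number of hypotheses in the output.

\section{Proof of Privacy of Algorithm~\ref{alg}}\label{sec:priv}

\begin{lemma}\label{lem:charge}
For every sequence of answers and every $x\in\mathcal X$, the sum of $f(x)$ over the tests answered Yes is at most $G$.
\end{lemma}

\begin{proof}
In each round of Stage 1, the Yes tests are indicators of disjoint sets. So Stage 1 contributes at most $J$. In Stage 2, $f(x)$ is exactly the increase in $\ln(q_w/b)(x)$ caused by the Yes. This quantity starts at $0$, and the normalization after pass $t$ lowers it by at most $\ln(1+\theta_t)\le\theta_t$. By \eqref{eq:range}, it ends at most at $L+\|w\|_1$, where $w$ is the final weight vector. The increases therefore sum to at most $L+\|w\|_1+\sum_t\theta_t$. Finally, $\|w\|_1+\sum_t\theta_t$ is the total weight ever added, which is at most $\lambda T$.
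\end{proof}

\begin{lemma}
Algorithm~\ref{alg} is $\epsilon$-DP.
\end{lemma}

\begin{proof}
We follow \cite[Lemma 3.1 and Theorem 5.3]{GKKMS24}. Fix a complete sequence $o$ of answers. It determines all the tests and the output. Adding a point $x$ to $D$ does not raise the probability of a No, and raises the probability of a Yes by a factor of at most $2^{f(x)/G}$. By Lemma~\ref{lem:charge}, it raises the probability of $o$ by a factor of at most $2$.

Let $p=m/s\le\epsilon/3$. Fix all samples but one, and let $\omega$ be the probability of $o$ given that the remaining sample is not kept. Whatever that sample is, the probability of $o$ lies in $[(1-p)\omega,(1+p)\omega]$. The claim follows from $(1+p)/(1-p)\le e^{3p}$.
\end{proof}

\section{Proof of Correctness of Algorithm~\ref{alg}}\label{sec:corr}

Let $\hat P$ and $\hE$ denote the empirical distribution of $D$ and the mean under it. The \emph{iterate} of a complete pass $t$ is the subdensity $p_t=q_{w^t}/(1+\gamma)$. We first isolate three events. The rest of the argument is deterministic.

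\subsection{Key events occur}

\begin{lemma}\label{lem:events}
With probability at least $1-\beta$, the following all hold.
\begin{enumerate}
\item[(E1)] In every test, Yes implies $\hE f\ge\tau$, and No implies $\hE f\le(1+\gamma)\tau$.
\item[(E2)] For every iterate, $\hE\min(M/p_t,4)\ge1+1.9\,h^2(p_t)-4.1\,h^2(M)-\gamma$.
\item[(E3)] For every two iterates, $\hE\ln(p_{t'}/p_t)\le L\,(12h^2(p_t)+\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By a Chernoff bound, $|D|/m\in[1-\gamma/4,1+\gamma/4]$ except with probability $\beta/4$. Condition on a set of kept indices of such a size. The points of $D$ are then i.i.d.\ from $P$.

A No implies $\sum_Df<(1+\gamma/2)m\tau$, and so $\hE f\le(1+\gamma)\tau$. If $\hE f<\tau$, a Yes has conditional probability at most $2^{-\gamma m\tau/(4G)}\le\beta/(4N_0)$, because $\tau\ge\gamma/(2Jk)$. A union bound over the tests gives (E1).

An iterate is determined by a string of at most $N_0$ answers, of which at most $Y$ are Yes. So all iterates lie in a fixed family $\mathcal F$ of size at most $(N_0+1)^{Y+1}$. Put $u=\ln(4|\mathcal F|^2/\beta)$. For large $C_0$, we have $454u/|D|\le\gamma$.

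Fix $q\in\mathcal F$, and let $\phi=\min(M/q,4)$ and $X=h^2(q)+h^2(M)$. By Bernstein's inequality and Lemma~\ref{lem:hel}(b), except with probability $e^{-u}$,
\[
\E_P\phi-\hE\phi\le\sqrt{180Xu/|D|}+4u/|D|\le X/10+454u/|D|.
\]
Together with Lemma~\ref{lem:hel}(a) and a union bound, this gives (E2).

Next fix $q,q'\in\mathcal F$ that can occur in the same execution. They have the same zeros, and $q'\le e^Lq$ by \eqref{eq:range}. Apply Markov's inequality to $\prod_{x\in D}(q'/q)^{1/(2L)}(x)$ and use Lemma~\ref{lem:hel}(c). Except with probability $e^{-u}$, we get $\hE\ln(q'/q)\le2L(6h^2(q)+u/|D|)$. A union bound gives (E3).
\end{proof}

We assume (E1)--(E3) for the rest of this section.

\subsection{The envelope dominates every hypothesis}

\begin{lemma}\label{lem:env}
The algorithm reaches Stage 2, and $\hat P(H_i>R)\le\lambda$ for every $i$.
\end{lemma}

\begin{proof}
The Yes tests of round $j$ are indicators of disjoint sets, each of empirical mass at least $\lambda/(2J)$. Hence $|A_j|\le2J/\lambda$.

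Fix $i$, and let $B_j=\{H_i>\exp(2^{J-j})R_j\}$. The set $B_0$ is empty, since $H_i\le nR_0$. Let $x\in B_j$ with $j\ge1$. If $x\in V_{j,i'}$ for some $i'\in A_j$, then $R_j(x)>\exp(2^{J-j})R_{j-1}(x)$, and so $x\in B_{j-1}$. Otherwise, since $B_j\subseteq V_{j,i}$, we have $i\notin A_j$. The test for $i$ in round $j$ was then answered No, and its function equals $1$ at $x$. By (E1), $\hat P(B_j)\le\hat P(B_{j-1})+\lambda/J$. The lemma follows because $B_J=\{H_i>R\}$.
\end{proof}

\subsection{A pass with small surplus is accurate}

\begin{lemma}\label{lem:acc}
Every complete pass satisfies $h^2(p_t)\le2.2\,h^2(M)+1.1\,\theta_t+7\gamma$.
\end{lemma}

\begin{proof}
Let $q$ be the function $q_w$ at the end of pass $t$, before normalization. The last test for each $i$ was answered No, and $q_w$ only grows during a pass. Hence
\begin{equation}\label{eq:stat}
\hE\ln(1+\lambda a_i/q)\le(1+\gamma)\lambda\qquad\text{for all }i.
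\end{equation}
For $c>0$ and $r\ge0$, we claim that
\begin{equation}\label{eq:scalar}
\min(cr,4)\le(c/\lambda+4)\ln(1+\lambda r).
\end{equation}
Indeed, the right side is at least $r(c+4\lambda)/(1+\lambda r)$, which is at least $cr$ when $cr\le4$. The case $cr>4$ follows by monotonicity in $r$.

Write $M=\sum_{i\in I}c_iH_i$ with $|I|\le k$, and put $M'=\sum_{i\in I}c_ia_i$. The function $\min(\cdot,4)$ is subadditive, so \eqref{eq:stat} and \eqref{eq:scalar} give
\[
\hE\min(M'/q,4)\le(1+\gamma)\sum_{i\in I}(c_i+4\lambda)\le(1+\gamma)(1+4\gamma).
\]
We have $p_t\ge q/((1+\gamma)(1+\theta_t))$, and $\hat P(M\ne M')\le k\lambda=\gamma$ by Lemma~\ref{lem:env}. Using $\gamma\le1/20$,
\[
\hE\min(M/p_t,4)\le(1+\theta_t)(1+\gamma)^2(1+4\gamma)+4\gamma\le1+2\theta_t+11\gamma.
\]
Comparing with (E2) gives $1.9\,h^2(p_t)\le4.1\,h^2(M)+2\theta_t+12\gamma$.
\end{proof}

\subsection{Some pass has small surplus}

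A pass with surplus $\theta_t$ improves the likelihood by about $\theta_t^2$. By Lemma~\ref{lem:acc} and (E3), the same surplus bounds all future improvement. Combining the two facts shows that the total weight added is only polylogarithmic.

\begin{lemma}\label{lem:prog}
Some complete pass has $\theta_t\le h^2(M)/2+\gamma$.
\end{lemma}

\begin{proof}
Suppose not. Then no pass has $\theta_t\le\gamma$, so Stage 2 ends at its $T$-th Yes, after adding total weight $\lambda T$. We show that it adds less.

Let $\Psi(w)=\hE\ln(q_w/b)$. By (E1), each Yes raises $\Psi$ by at least $\lambda$. We use the inequality $x-\ln(1+x)\ge\frac14\min(x,x^2)$ for $x\ge0$. If a pass, complete or not, adds weight $W$, then $W\le L+\ln(1+W)$ by \eqref{eq:range}, and so $W\le4L$. We apply this to the first pass and to the final, incomplete pass.

Every complete pass $t\ge2$ starts from $\|w\|_1=1$ and adds weight exactly $\theta_t$. Thus
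\begin{equation}\label{eq:gain}
\Psi(w^t)-\Psi(w^{t-1})\ge\theta_t-\ln(1+\theta_t)\ge\tfrac14\min(\theta_t,\theta_t^2).
\end{equation}
Since $0\le\Psi(w^t)\le L$, those with $\theta_t>1$ add weight at most $4L$ in total.

By our supposition and Lemma~\ref{lem:acc}, every complete pass has $h^2(p_t)\le8.1\,\theta_t$. Sum \eqref{eq:gain} over the complete passes after $t$ and apply (E3) to get
\[
\sum_{t'>t}\min(\theta_{t'},\theta_{t'}^2)\le4L(12\cdot8.1\,\theta_t+\gamma)\le400L\theta_t.
\]
Suppose that $c\ge1$ passes have $\theta_t\in(2^{-j-1},2^{-j}]$, where $j\ge0$. Applying the last inequality to the first of them gives $(c-1)4^{-j-1}\le400L\,2^{-j}$. So their surpluses sum to at most $c\,2^{-j}\le1601L$. At most $\lceil\log_2(1/\gamma)\rceil$ such intervals meet $(\gamma,1]$. The total weight added is therefore at most $12L+1601L\lceil\log_2(1/\gamma)\rceil<\lambda T$, a contradiction.
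\end{proof}

\subsection{Overall correctness}

Let $t$ be the pass chosen in Line~\ref{line:out}. Since $H_i\ge a_i$ and $\|w^t\|_1\le1$, we have $\hat H\ge p_t$ pointwise. Lemmas~\ref{lem:acc} and~\ref{lem:prog} give
\[
h^2(\hat H)\le h^2(p_t)\le2.75\,h^2(M)+8.1\gamma\le3h^2(M)+\sigma^2/2.
\]
As $h^2(M)\le\OPT$, the error is at most $\sqrt{6\,\OPT+\sigma^2}\le\sqrt{6\,\OPT}+\sigma$.

\section{Proof of Time Complexity of Algorithm~\ref{alg}}\label{sec:time}

For each $x\in D$, we store the current envelope value, whether $x$ is covered in the current round, and the values $b(x)$ and $q_w(x)$. A test and its update take $O(|D|+1)$ time. A normalization takes $O(n+|D|)$ time, since it maps $q_w$ to $b+(q_w-b)/(1+\theta_t)$. The total time is $O(N_0s)$. The quantities $J$, $L$ and $G$ are all $\tilde O(1)$, and $T=\tilde O(k/\gamma)$. Hence $N_0=\tilde O(n/\sigma^2)$ and $s=\tilde O(k\log(n/\beta)/(\sigma^4\epsilon))$. This completes the proof of Theorem~\ref{thm:alg}.\qed

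\section{Hardness of Beating the Square Root}\label{sec:hard}

In this section, the learner receives the hypotheses as explicit probability tables on a domain of size $\mathrm{poly}(k)$. It may output any distribution, as a table or as a sampling circuit. The parameters of Algorithm~\ref{alg} play no role here, and we reuse their letters.

\begin{theorem}\label{thm:hard}
For every integer $t\ge1$ there are $c_t,\eta_t>0$ with the following property. Suppose that Assumption~\ref{ass} holds for $r=2t+2$, and fix $\eta\in(0,\eta_t)$ and $\kappa\in(0,1)$. Then no polynomial-time learner, given $n=2k-1$ hypotheses and $\lfloor k^{t+1-\kappa}\rfloor$ samples, achieves error at most $c_t\,\eta^{1-1/(2t)}$ with probability $2/3$ on every instance with $\OPT\le\eta$.
\end{theorem}

\paragraph{Proof overview:} The domain consists of the clauses of a formula and their negations, and there is one hypothesis for each literal. The mixture of the true literals slightly prefers whichever version of a clause has more true literals. We construct a planting distribution under which the original version of a clause shows the same preference, except on a rare set of clauses. These rare clauses cancel all low-order moments, and their mass is $\OPT$. An accurate learner can then predict the original version of clauses that it has not sampled, which is impossible in a random formula.

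One difficulty is that the formula reveals a single biased bit for each clause, whereas the learner's sample contains many clauses more than once. We handle this with a second moment-matching step.

\subsection{The planting distribution}

For $z\in\{\pm1\}^\ell$, let $\bar z=\frac1\ell\sum_iz_i$.

\begin{lemma}\label{lem:gadget}
For every $t\ge1$ there is $a\in(0,1/8]$ such that the following holds for all large $\ell$. Put
\[
p=a\ell^{-t},\qquad\rho=a^2\ell^{1-t},\qquad\delta=\rho/(2\sqrt\ell).
\]
There are a distribution $\mu$ on $\{\pm1\}^\ell$ with $\mu(-z)=\mu(z)$, and an odd function $g$ with $|g|\le1/2$, such that:
\begin{enumerate}
\item[(a)] $\pi=(1+g)\mu$ is a $(2t+1)$-wise uniform distribution, and $\pi\ge U/4$;
\item[(b)] $\E_\mu|g-\rho\bar z|\le p/4$ and $\E_\mu|\rho\bar z|\ge\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=\sqrt\ell\,\bar z$. Let $\nu$ be the permutation-invariant distribution under which $\bar z$ is uniform on its $\ell+1$ possible values. Consider the matrices
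\[
\big(\E_U[u^{i+j}\mathbf 1_{|u|\le1}]\big)_{0\le i,j\le2t+1}\qquad\text{and}\qquad\big(\E_\nu[\bar z^{\,i+j}]\big)_{0\le i,j\le2t+1}.
\]
As $\ell\to\infty$, they converge to the moment matrices of the Gaussian measure restricted to $[-1,1]$ and of the uniform distribution on $[-1,1]$. Both limits are positive definite, so the inverses are bounded. Use the rows of the inverses as coefficients of $u^j\mathbf 1_{|u|\le1}$ and of $\bar z^{\,j}$, respectively. This gives functions $\psi_i$ and $\varphi_i$ of $\bar z$, bounded by a constant $C=C(t)\ge1$, with
\[
\E_U[\psi_iu^j]=\E_\nu[\varphi_i\bar z^{\,j}]=\mathbf 1_{i=j}\qquad(0\le i,j\le2t+1).
\]
Matrix entries with $i+j$ odd vanish, so $\psi_i$ and $\varphi_i$ are even for even $i$ and odd for odd $i$. Set $a=1/(4(t+1)C)$.

We first add a heavy tail to $U$ without changing its low moments. Define
\[
f=p\sum_{i=0,2,\dots,2t}\E_\nu[u^i]\,\psi_i,\qquad\mu=(1-f)U+p\nu.
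\]
Since $\E_\nu u^i\le\ell^t$, we have $|f|\le1/4$, and hence $\mu\ge\frac34U+p\nu$. By construction, $\mu$ and $U$ give the same integral to $u^j$ for even $j\le2t$, including $j=0$. Their odd moments vanish by symmetry. In particular, $\mu$ is a distribution and $\E_\mu\bar z^2=1/\ell$.

Next we use the tail to cancel the moments of the signal $\rho\bar z$. Define
\[
f'=\frac\rho p\sum_{i=1,3,\dots,2t+1}\E_\mu[\bar z^{\,i+1}]\,\varphi_i,\qquad g=\rho\bar z-f'\cdot\frac{p\nu}{\mu}.
\]
Here $\rho/p=a\ell$ and $\E_\mu\bar z^{\,i+1}\le1/\ell$, so $|f'|\le1/4$. Thus $g$ is odd, $|g|\le1/2$, and $\E_\mu|g-\rho\bar z|\le p/4$. We have $\E_\mu[g\bar z^{\,j}]=0$ for odd $j\le2t+1$ by construction, and for even $j$ by symmetry.

It follows that $\bar z$ has the same moments up to order $2t+1$ under $\pi$ and $U$. On $\{\pm1\}^\ell$, the $j$-th elementary symmetric polynomial is a polynomial of degree $j$ in $\bar z$. Since $\pi$ is permutation-invariant, all its Fourier coefficients of orders $1,\dots,2t+1$ vanish. Also $\pi\ge\frac38U$, which proves (a). Finally, Khintchine's inequality gives $\E_\mu|\bar z|\ge\frac34\E_U|\bar z|\ge\frac34(2\ell)^{-1/2}\ge1/(2\sqrt\ell)$.
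\end{proof}

\subsection{Simulating repeated samples from one bit}

\begin{lemma}\label{lem:sim}
For every integer $c\ge2$ and every $p>0$, there are finitely supported distributions $\Lambda_g$, for $g\in[-1,1]$, on a common bounded set of pairs $I=(I^+,I^-)\in[0,\infty)^2$, such that:
\begin{enumerate}
\item[(a)] $\E_{\Lambda_g}\|I-(1+g,1-g)\|_1\le p$;
\item[(b)] $\Lambda_{-g}$ is obtained from $\Lambda_g$ by swapping the two coordinates;
\item[(c)] if $X^+$ and $X^-$ are independent Poisson variables with means $\tau I^+$ and $\tau I^-$, then the laws of $(X^+,X^-)$ under $I\sim\Lambda_g$ and under $I\sim\frac{1+g}2\Lambda_1+\frac{1-g}2\Lambda_{-1}$ are at total variation distance $O(\tau^{c+1})$ as $\tau\to0$, uniformly in $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma=\{0,\dots,c\}^2$, and let $B$ be a large integer. The monomials of total degree at most $c$ are linearly independent on $\Gamma$. So there are signed weights $\omega_g$ on $\Gamma$ with
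\[
\sum_{x\in\Gamma}\omega_g(x)\,x_1^ix_2^j=\begin{cases}0&i+j\le1,\\-B^{-i-j}(1+g)^i(1-g)^j&2\le i+j\le c,\end{cases}
\]
and $|\omega_g(x)|\le C'/B^2$, where $C'$ depends only on $c$. Put mass $1$ at $(1+g,1-g)$ and mass $C'/B^2+\omega_g(x)\ge0$ at $Bx$ for each $x\in\Gamma$. The total mass does not depend on $g$; normalize to obtain $\Lambda_g$. Its moments of degree $1$ are affine in $g$, and its other moments of degree at most $c$ are constant in $g$. The expectation in (a) is $O_c(1/B)$, so (a) holds for large $B$. Averaging $\Lambda_g$ with the mirror image of $\Lambda_{-g}$ preserves these properties and gives (b).

Since the moments up to degree $c$ are affine in $g$, they agree for the two laws of $I$ in (c). Expand each probability $e^{-\tau\|I\|_1}(\tau I^+)^i(\tau I^-)^j/(i!\,j!)$ as a power series in $\tau$. The terms of degree at most $c$ have equal expectations under the two laws. The absolute values of the remaining terms, summed over all $i$ and $j$, total $\sum_{d>c}(2\tau\|I\|_1)^d/d!=O(\tau^{c+1})$.
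\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:gadget} with the least $\ell$ for which $p\le\eta$. If $\eta_t$ is small enough, then $\ell$ is large, $p\ge2^{-t}\eta$, and $p\le\delta/20$. Also
\[
\delta=\tfrac12a^2(p/a)^{1-1/(2t)}\ge a^22^{-t-1}\eta^{1-1/(2t)}.
\]
Set $c_t=a^22^{-t-5}$. Suppose that a learner as in the theorem exists, so its error bound is at most $\delta/16$. For formulas on $v$ variables, put
\[
k=v+1,\qquad s=\lfloor k^{t+1-\kappa}\rfloor,\qquad N=\lfloor v^{t+1-\kappa/2}\rfloor,\qquad\tau=s/N=O(v^{-\kappa/2}).
\]
Fix $c\ge2$ with $N\tau^{c+1}=o(1)$, and take $\Lambda_g$ from Lemma~\ref{lem:sim} for this $c$ and $p$. All asymptotics below are as $v\to\infty$.

\paragraph{The distinguisher.} Given a formula with $N$ clauses, do the following.
\begin{enumerate}
\item Draw uniform signs $y_1,\dots,y_N$. Let $C_j$ be the $j$-th clause with all its signs multiplied by $y_j$.
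\item The domain is $[N]\times\{\pm1\}$, and $(j,y)$ stands for the clause $yC_j$. For $i\in[v]$ and $e\in\{\pm1\}$, let $H_{i,e}$ be uniform on the points whose clause contains variable $i$ with sign $e$. If variable $i$ never occurs, let $H_{i,e}$ be uniform on the domain. Add the uniform distribution $H_0$. This gives $2v+1=2k-1$ hypotheses.
\item Independently for each $j$, draw $I_j\sim\Lambda_{y_j}$ and then Poisson counts $X_j^\pm$ with means $\tau I_j^\pm$. List each point $(j,\pm1)$ exactly $X_j^\pm$ times, and shuffle the list. If it has fewer than $s$ entries, answer ``random''. Otherwise run the learner on the first $s$ entries to get $Q$.
\item Let $b_j=1$ if $Q(j,1)\ge Q(j,-1)$, and $b_j=-1$ otherwise. Answer ``planted'' exactly when
\[
Z=\frac1N\sum_{j:\,X_j^+=X_j^-=0}b_jy_j\ \ge\ \frac\delta4.
\]
\end{enumerate}
If $Q$ is a sampler, we first replace it by its empirical distribution on $N^2$ draws. With high probability this changes it by $o(1)$ in total variation. The distinguisher runs in polynomial time. For the analysis, set all $b_j=1$ if the learner is not run.

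\paragraph{Concentration of $Z$.} In the planted case, let $z_j$ be the value of $C_j$ under the planted assignment $S$, and let $g_j=g(z_j)$. Since $\mu$ is even and $g$ is odd,
\[
\Pr[z_j=z,\ y_j=y]=\tfrac12\pi(yz)=\mu(z)\,\frac{1+yg(z)}2.
\]
So the $z_j$ are i.i.d.\ from $\mu$. Given $S$ and all the $C_j$, the $y_j$ are independent with means $g_j$. In the random case, the last statement holds with $g_j=0$ and an arbitrary fixed $S$.

Let the \emph{view} consist of $S$, the clauses $C_j$, the counts, and $Q$. The output $Q$ depends only on the clauses $C_j$, the counts, and independent coins. By Lemma~\ref{lem:sim}(b), the probability that $X_j^+=X_j^-=0$ is the same for both values of $y_j$. Hence, given the view, the signs $y_j$ that occur in $Z$ are still independent with means $g_j$. The expected number of omitted indices is $O(\tau N)=o(N)$. By Hoeffding's and Markov's inequalities, with probability $1-o(1)$,
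\[
Z=\bar Z+o(1),\qquad\text{where}\quad\bar Z=\frac1N\sum_{j=1}^Nb_jg_j.
\]
In the random case $\bar Z=0$, so the answer is ``planted'' with probability $o(1)$.

\paragraph{The planted case.} Consider an \emph{ideal experiment} in which Step 3 draws $I_j\sim\Lambda_{g_j}$. By Lemma~\ref{lem:sim}(c), this changes the law of the view by $O(N\tau^{c+1})=o(1)$ in total variation. As $\bar Z$ is a function of the view, it suffices to prove the following: in the ideal experiment, with probability at least $2/3-o(1)$, the learner is run and $\bar Z\ge\delta/2$.

Let $d_i$ be the number of clauses that contain variable $i$. The clause $yC_j$ has $\ell(1+y\bar z_j)/2$ true literals. Therefore the $k$-mixture
\[
M=(1-\rho)H_0+\rho\sum_{i=1}^v\frac{d_i}{\ell N}H_{i,S_i}\qquad\text{satisfies}\qquad M(j,y)=\frac{1+y\rho\bar z_j}{2N}.
\]
Regard $I=(I_j^\pm)$ as a function on the domain. The pairs $(z_j,I_j)$ are i.i.d. By the law of large numbers and Lemmas~\ref{lem:gadget}(b) and~\ref{lem:sim}(a), with probability $1-o(1)$,
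\[
\Big\|\frac I{2N}-M\Big\|_1\le\frac{3p}4+o(1),\qquad\frac1N\sum_j|g_j-\rho\bar z_j|\le\frac p4+o(1),\qquad\frac1N\sum_j|\rho\bar z_j|\ge\delta-o(1).
\]
Condition on $S$, the clauses and $I$, and suppose that these bounds hold. Put $P=I/\|I\|_1$. Normalization at most doubles the $\ell_1$ distance to $M$, so $\tv{P-M}\le p\le\eta$.

The length of the list is Poisson with mean $\tau\|I\|_1\ge2(1-p)s$, so it is at least $s$ with probability $1-o(1)$. Given its length, its entries are i.i.d.\ from $P$. The learner thus receives a valid instance. With probability at least $2/3-o(1)$, we get $\tv{Q-M}\le\delta/16+p+o(1)$.

Let $\Delta_j=Q(j,1)-Q(j,-1)$ and $m_j=M(j,1)-M(j,-1)=\rho\bar z_j/N$. We have $b_jm_j\ge|m_j|-2|\Delta_j-m_j|$ and $\sum_j|\Delta_j-m_j|\le2\tv{Q-M}$. Hence, using $p\le\delta/20$,
\[
\bar Z\ge\delta-4\Big(\frac\delta{16}+p\Big)-\frac p4-o(1)\ge\frac\delta2.
\]
The distinguisher has advantage $2/3-o(1)$. By Lemma~\ref{lem:gadget}(a), this contradicts Assumption~\ref{ass} with $r=2t+2$.
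\end{proof}

The reduction needs only that $s\le N^{1-\Omega(1)}$. So if the assumption for $r=4$ is weakened to hardness at $v^{1+\kappa}$ clauses for a single $\kappa>0$, the bound $\Omega(\sqrt{\OPT})$ still holds for learners with $k^{1+\kappa/2}$ samples. This already covers the sample size of Theorem~\ref{thm:alg}.

\section{An Unconditional Quadratic Barrier}

\begin{theorem}\label{thm:sq}
Let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Error $\sqrt{6\,\OPT}+\sigma$ is achievable with $\tilde O(n/\sigma^2)$ statistical queries of tolerance $\tilde\Omega(\sigma^4/k)$. In the local model, it is achievable with probability $1-\beta$ using $\tilde O(nk^2\log(n/\beta)/(\sigma^{10}\epsilon^2))$ users.
\item[(b)] For every $\eta\in(0,1)$ there is $k\le5/\eta$ such that, for all large $n$, some $n$ hypotheses have the following property. Suppose that a learner achieves error at most $\sqrt\eta/20$ with probability $2/3$ whenever $\OPT\le\eta$. If it makes statistical queries of tolerance $\tau$, it needs $\Omega_\eta(\tau^2n^2)$ of them. If it works in the local model, it needs $\Omega_\eta(n^2/\epsilon^2)$ users.
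\end{enumerate}
\end{theorem}

\paragraph{Proof overview:} For (b), we split the Fourier expansion of a point mass according to the value of a quadratic form. Each half is far from zero in $\ell_1$, although their sum is small. A representation of the Clifford algebra confines the frequencies in one half to a set of size about $n$, and spreads those in the other half over about $n^2$ possibilities. The instance is built from parities, and we claim no hardness for it outside the two stated models.

\begin{proof}
(a) All test functions in Algorithm~\ref{alg} take values in $[0,L]$. Implement $\textsc{Test}(f,\tau)$ by estimating $\E_Pf$ within $\gamma\tau/2$ and comparing the estimate with $(1+\gamma/2)\tau$. Then (E1) holds with $P$ in place of $\hat P$. So do (E2) and (E3), by Lemma~\ref{lem:hel} and Jensen's inequality. The rest of Section~\ref{sec:corr} applies unchanged. Each of the at most $N_0$ estimates takes one statistical query of tolerance $\gamma\lambda/(4JL)$. In the local model, it takes randomized response from $O\big((JL/(\gamma\lambda\epsilon))^2\log(N_0/\beta)\big)$ fresh users.

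(b) For $\xi=(\xi',\xi'')\in\F_2^r\times\F_2^r$, let $q(\xi)=\xi'\cdot\xi''$. Put
\[
A=\{\xi\ne0:q(\xi)=0\},\qquad B=\{\xi:q(\xi)=1\},\qquad k=|A|=2^{2r-1}+2^{r-1}-1.
\]
Then $2^{r-1}\le|B|\le k\le4^r$. Take the least $r\ge1$ with $1/k\le\eta$. This gives $k\le5/\eta$.

On the space $\F_2[X_1,\dots,X_r]/(X_1^2,\dots,X_r^2)$, consider multiplication by $X_i$ and the derivative $\partial_i$. These operators square to zero. They commute, except that $X_i\partial_i+\partial_iX_i$ is the identity. Hence $\Gamma_\xi=\sum_i(\xi'_iX_i+\xi''_i\partial_i)$ is linear in $\xi$, is nonzero for $\xi\ne0$, and satisfies $\Gamma_\xi^2=q(\xi)\,\mathrm{Id}$. Take a direct sum of copies, so that $\Gamma_\xi$ acts on $\F_2^d$, where $d$ is the largest multiple of $2^r$ with $k2^{d/2}\le n$. Then $2^d=\Omega_\eta(n^2)$. For $\xi\in A$, the operator $\Gamma_\xi$ squares to zero and so has rank at most $d/2$. For $\xi\in B$, it is invertible.

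The domain is $\F_2^d$, and we write densities relative to its uniform distribution $U$. Let $\chi_u(x)=(-1)^{u\cdot x}$. The hypotheses are $U$ and the densities $1+\chi_u$ for nonzero $u\in\bigcup_{\xi\in A}\operatorname{Im}\Gamma_\xi$. There are at most $n$ of them, and we pad the list with copies. Let $S$ be uniform among the vectors of $\F_2^d$ with $\Gamma_\xi S\ne0$ for all $\xi\ne0$. This excludes at most a fraction $4^r2^{-d/2^r}\le1/2$ of all vectors. Define
\[
M_S=1+\frac1k\sum_{\xi\in A}\chi_{\Gamma_\xi S},\qquad P_S=1-\frac1k\sum_{\xi\in B}\chi_{\Gamma_\xi S}.
\]
Then $M_S$ is a $k$-mixture, and $P_S$ is a density because $|B|\le k$.

The linear map $\xi\mapsto\Gamma_\xi S$ is injective. So $\chi_{\Gamma_\xi S}(x)=(-1)^{\xi\cdot z}$, where $z=z(x)$ is uniform on $\F_2^{2r}$ when $x\sim U$. It follows that $M_S-P_S=(4^r\mathbf 1_{z=0}-1)/k$, and $\tv{P_S-M_S}\le1/k\le\eta$. For $z\ne0$,
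\[
\sum_{\xi\in B}(-1)^{\xi\cdot z}=-\frac12\sum_\xi(-1)^{q(\xi)+\xi\cdot z}=\pm2^{r-1},
\]
and for $z=0$ the sum is $|B|\ge2^{r-1}$. Thus $\tv{P_S-U}\ge2^{r-2}/k\ge1/(4\sqrt k)>\sqrt\eta/10$. Both $U$ and $P_S$ have $\OPT\le\eta$, and no output is accurate for both.

For $\xi\in B$, the vector $\Gamma_\xi S$ takes each value with probability at most $2^{1-d}$. The Cauchy--Schwarz inequality and Parseval's identity now give, for every function $\phi$,
\begin{equation}\label{eq:par}
\E_S(\E_{P_S}\phi-\E_U\phi)^2\le\frac{|B|}{k^2}\sum_{\xi\in B}\E_S\,\hat\phi(\Gamma_\xi S)^2\le2^{1-d}\|\phi\|_\infty^2.
\end{equation}

\emph{Statistical queries.} Answer each query by $\E_U\phi$ whenever this is allowed. Run the learner on $U$ and on $P_S$ with the same coins. Both runs succeed with probability $2/3$, so they must differ with probability at least $1/3$. The queries in the run on $U$ are independent of $S$. By \eqref{eq:par}, each of them forces a different answer with probability at most $2^{1-d}/\tau^2$. Hence there are at least $\tau^22^d/6$ queries.

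\emph{Local privacy.} We use the standard divergence argument of \cite{DJW13}. For an $\epsilon$-DP randomizer $K$, let $KU$ and $KP_S$ be the laws of the message under the two inputs. Put $\phi_y(x)=K(y\mid x)/KU(y)-1$. Then $|\phi_y|\le e^\epsilon-1$ and $KP_S\ge e^{-\epsilon}KU$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence and using \eqref{eq:par},
\[
\E_S\,\mathrm{KL}(KU\,\|\,KP_S)\le e^\epsilon\,\E_{y\sim KU}\,\E_S(\E_{P_S}\phi_y-\E_U\phi_y)^2=O(\epsilon^22^{-d}).
\]
Under $U$, the earlier messages are independent of $S$. By the chain rule, the divergence between the two transcripts of $s$ users is $O(s\epsilon^22^{-d})$ on average over $S$. Their total variation distance is at least $1/3$ for every $S$, so Pinsker's inequality gives $s=\Omega(2^d/\epsilon^2)$.
\end{proof}

\begin{thebibliography}{CLMQZ26}\small
\bibitem[AAC+26]{AAC26} A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066.
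\bibitem[AACS26]{AACS26} A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal. How fast can you find a good hypothesis? COLT 2026.
\bibitem[AAK21]{AAK21} I. Aden-Ali, H. Ashtiani, G. Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. ALT 2021.
\bibitem[AAS26]{AAS26} M. Afzali, H. Ashtiani, S. Sabato. Efficient agnostic learning of univariate densities under local differential privacy. arXiv:2610.21033.
\bibitem[ABS24]{ABS24} M. Aliakbarpour, M. Bun, A. Smith. Optimal hypothesis selection in (almost) linear time. NeurIPS 2024.
\bibitem[ASSW25]{ASSW25} M. Aliakbarpour, Z. Shi, R. Stevens, V. X. Wang. Nearly-linear time private hypothesis selection with the optimal approximation factor. arXiv:2506.01162.
\bibitem[BB18]{BB18} Y. Baraud, L. Birg\'e. Rho-estimators revisited: general theory and applications. Ann. Statist., 2018.
\bibitem[BKM19]{BKM19} O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT 2019.
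\bibitem[BKS13]{BKS13} B. Barak, G. Kindler, D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. ITCS 2013.
\bibitem[BKSW19]{BKSW19} M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS 2019.
\bibitem[BTWB10]{BTWB10} F. Bunea, A. Tsybakov, M. Wegkamp, A. Barbu. SPADES and mixture models. Ann. Statist., 2010.
\bibitem[CL26]{CL26} S. Compton, J. Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.
\bibitem[CLM+26]{CLMQZ26} S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
\bibitem[DJW13]{DJW13} J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.
\bibitem[DKS17]{DKS17} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
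\bibitem[DLS13]{DLS13} A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS 2013.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem[DS17]{DS18} A. Dalalyan, M. Sebbar. Optimal Kullback--Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009.
\bibitem[FPV15]{FPV15} V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC 2015.
\bibitem[GKK+24]{GKKMS24} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.
\bibitem[GLM+10]{GLMRT10} A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.
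\bibitem[HL19]{HL19} S. Hopkins, J. Li. How hard is robust mean estimation? COLT 2019.
\bibitem[Kea98]{Kea98} M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
\bibitem[KMOW17]{KMOW17} P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.
\bibitem[KMS21]{KMS21} H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.
\bibitem[KST26]{KST26} S. Kale, A. Shaeiri, K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.
\bibitem[LB99]{LB99} J. Q. Li, A. Barron. Mixture density estimation. NIPS 1999.
\bibitem[VV11]{VV11} G. Valiant, P. Valiant. Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC 2011.
\bibitem[WY16]{WY16} Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.
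\bibitem[Zou26]{Zou26} L.-Y. Zou. Hypothesis selection via weighted medians. arXiv:2610.20375.
\end{thebibliography}

\end{document}
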